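# Diffusion Pooling on Nearly Indistinguishable Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Pooling is a basic operation in graph learning. Two graphs that message passing networks cannot distinguish can be pooled, without loss, onto the same coarse graph. For graphs that are only hard to distinguish, the natural measure of similarity is the tree distance, and Böker (2021) asked whether it also corresponds to approximately lossless partitions.

In this work, we answer this question with optimal rates, by running a diffusion wavelet cascade along the soft correspondences between graphs. All large graphs within tree distance $\delta$ of a given one can be pooled onto a single coarse graph with operator norm error $O((\log 1/\delta)^{-1/2})$. If the error is measured on neighborhood histograms, the rate is $O((\log^* 1/\delta)^{-1/2})$. Both rates are attained, up to constant factors, by pairs of simple graphs.

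## 1 Introduction

Message passing Graph Neural Networks (GNNs) alternate between aggregating features over neighborhoods and applying a nonlinearity at each node. What they see of a graph has two classical descriptions. The first is soft: two graphs are indistinguishable exactly when a doubly stochastic matrix intertwines their adjacency matrices. The second is hard: they are indistinguishable exactly when their nodes can be grouped into corresponding classes of equal sizes, so that the number of neighbors of a node in each class depends only on its own class (Tinhofer, 1986; Ramana et al., 1994; Morris et al., 2019; Xu et al., 2019). Such a grouping is called a common equitable partition. It pools both graphs onto one coarse graph, on which every GNN can be evaluated instead.

In this paper we study what remains of this equivalence under perturbation. Relaxing the soft description gives the tree distance (Grohe, 2020; Böker, 2021), which induces the same topology as GNN outputs (Böker et al., 2023). Böker (2021, Section 8) asked whether it can be matched with a notion of $\varepsilon$-equitable partition, and left that notion unspecified. We have three aims: (i) to measure the error of a partition in ways that control GNNs, (ii) to convert a small tree distance into a common partition, and (iii) to determine how much the conversion must lose. For (i) we use two errors, a spectral one for Euclidean features and a histogram one for features in arbitrary norms. For (ii) we borrow the mechanism behind the diffusion scattering transform of Gama et al. (2019): dyadic differences of a diffusion have bounded total energy, and powers of a diffusion are stable in operator norm, both independently of the graph size. For (iii) we construct matching examples. The outcome is that a common partition with error $\varepsilon$ is guaranteed at tree distance $2^{-\Theta(\varepsilon^{-2})}$ in the spectral case, and at the reciprocal of a tower of height $\Theta(\varepsilon^{-2})$ in the histogram case. Neither threshold can be improved.

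The difficulty lies in making the partition both accurate and shared. The partition into singletons is exact but specific to one graph. The partition with one class is shared but inaccurate. One might expect a compromise whose error is a power of the tree distance, and our examples show that none exists. A soft correspondence can forget a feature gradually. In these examples, an accurate partition that roughly retains a feature is forced to retain it almost exactly, so errors are corrected as they propagate.

## 2 Related Work

Equitable partitions give lossless compression for GNN training (Bollen et al., 2023). Approximate versions are used for graph compression (Kayali & Suciu, 2022) and role discovery (Scholkemper & Schaub, 2023), and Joly & Keriven (2024) study coarsening with message passing guarantees. These works partition one graph at a time. Metrics between graphs have been related to GNNs by Böker et al. (2023), Vasileiou et al. (2024) and, for graphs of bounded size, Sverdlov et al. (2024). Morris et al. (2024) single out explicit metric versions of the classical equivalences as a challenge for the field.

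Closest to our work are the following results on fractional isomorphism. Grebík & Rocha (2022) extend the exact theory to graphons, obtaining an invariant $\sigma$-algebra from a Markov operator by the mean ergodic theorem. Hladký & Hng (2023) approximate fractionally isomorphic graphons by fractionally isomorphic graphs. Combined with compactness, such results can give qualitative statements but no rates. Böker (2021, Section 7) shows that comparing the exact quotients of two graphs does not reproduce the tree distance. We know of no earlier quantitative answer to his question.

Diffusion wavelets are due to Coifman & Maggioni (2006), and we use the square root form of Perlmutter et al. (2023). Our selection of a scale is an instance of metastability (Avigad et al., 2010), and the extremal choice of correspondence echoes Alaoglu & Birkhoff (1940). Our compression step is a standard regularity argument (Frieze & Kannan, 1999).

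Lower bounds on regular partitions of a single graph were proved by Gowers (1997), Conlon & Fox (2012) and Fox & Lovász (2017), and for a degree version by Garbe & Hladký (2024). Our second example follows the layered design of Gowers and the stopped random walk of Fox and Lovász. We analyze it by separating layers according to their singular values, which gives the optimal tower height when only degrees are controlled.

## 3 Problem Set-up

This section defines the soft and hard comparisons between graphs and states the question that relates them.

### 3.1 Soft Correspondences and the Tree Distance

A graph $G$ on $n$ nodes is a symmetric matrix $W\in[0,1]^{n\times n}$. Nodes carry the uniform probability, and all $L^p$ norms refer to probability measures. We identify a kernel $K$ with the operator $f\mapsto \mathbb E_y K(\cdot,y)f(y)$, so the aggregation operator of $G$ is the matrix $T_G=W/n$. We write $\|K\|$, $\|K\|_F$ and $\|K\|_*$ for the operator, Hilbert–Schmidt and nuclear norms, and $\|K\|_1=\mathbb E|K(x,y)|$. Since $\|K\|_F^2=\mathbb E K(x,y)^2$, we have $\|T_G\|_F\le1$.

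The *tree distance* between two graphs on $n$ nodes is
$$
\mathrm d(G,G')=\min_{S\text{ doubly stochastic}}\|T_{G'}S-ST_G\|.
$$
This is the spectral version in Böker (2021). His cut norm version satisfies $\mathrm d_\square\le \mathrm d\le4\,\mathrm d_\square^{1/2}$ (his Lemma 17), so our rates hold for it as well.

Replacing every node by the same number of copies changes neither the tree distance nor the GNNs below. Graphs that are small, or of different sizes, are compared after such a blow-up.

### 3.2 Pooling and Equitable Partitions

A *coarse graph* $H=(\alpha,\beta)$ on $k$ nodes consists of a positive probability vector $\alpha$ and a symmetric $\beta\in[0,1]^{k\times k}$. It acts on $L^2(\alpha)$ by $T_Hf(i)=\sum_j\alpha_j\beta_{ij}f(j)$. A *pooling* of $G$ onto $H$ is a map $\pi$ that sends a fraction $\alpha_j$ of the nodes to $j$, for each $j$. Its lift $\Pi f=f\circ\pi$ is an isometry, and its *defect* is
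$$
D=T_G\Pi-\Pi T_H .
$$
The kernel of $D$ is $D(x,j)=d(x,j)-\beta_{\pi(x)j}$, where $d(x,j)$ is the average weight from $x$ to class $j$. Thus $D=0$ exactly when the partition is equitable with quotient $H$.

**Definition 3.1.** The *spectral error* and the *histogram error* are
$$
\mathrm e(G,H)=\min_\pi\|D\|,\qquad \mathrm e_1(G,H)=\min_\pi\|D\|_1 .
$$
Both are $+\infty$ if no pooling exists.

The second quantity is the mean $\ell_1$ distance between the class histogram of a node's neighbors and the histogram that $H$ predicts.

### 3.3 Problem Statement

One direction of the correspondence is immediate. Given poolings of $G$ and $G'$ onto $H$, the matrix $S=\Pi'\Pi^*$ is doubly stochastic and $T_{G'}S-ST_G=D'\Pi^*-\Pi'D^*$. Also $\|D\|^2\le\|D\|_F^2\le\|D\|_1$, because $|D(x,j)|\le1$. Hence
$$
\mathrm d(G,G')\le \mathrm e(G,H)+\mathrm e(G',H),\qquad \mathrm e\le \mathrm e_1^{1/2}. \tag{1}
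$$
Our goal is the converse. We want the order of
$$
\omega(\delta)=\limsup_{n\to\infty}\ \sup_{\mathrm d(G,G')\le\delta}\ \inf_H\ \max\{\mathrm e(G,H),\mathrm e(G',H)\},
$$
where $G,G'$ have $n$ nodes, and of the analogous quantity $\omega_1(\delta)$ for $\mathrm e_1$. We set $\mathrm{tow}(0)=1$, $\mathrm{tow}(t+1)=2^{\mathrm{tow}(t)}$ and $\log^*x=\min\{t:\mathrm{tow}(t)\ge x\}$.

## 4 Graph Diffusion Pooling

Fix $G$ and write $T=T_G$. Let $\mathcal S_\delta$ be the compact set of doubly stochastic $S$ such that $\|T_{G'}S-ST\|\le\delta$ for some graph $G'$. It contains the identity. Each $S\in\mathcal S_\delta$ defines a diffusion $S^*S$ on the nodes of $G$, which crosses to $G'$ and comes back. Given $S_0,S_1,\ldots\in\mathcal S_\delta$, we define low-pass filters and wavelets by
$$
P_0=I,\qquad P_{j+1}=P_jS_j^*S_jP_j,\qquad \psi_j=(P_j^2-P_{j+1}^2)^{1/2}. \tag{2}
$$
If every $S_j$ equals $S$, then $P_j=(S^*S)^{2^j-1}$, and (2) is a dyadic diffusion wavelet bank. Letting $S_j$ vary will allow us to treat all neighbors of $G$ at once. The two properties that we need survive this change.

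**Proposition 4.1.** *Each $P_j$ is symmetric and doubly stochastic, each $\psi_j$ is well defined, and*
$$
\sum_j\|\psi_jf\|_2^2\le\|f\|_2^2\quad\text{for all }f,\qquad \|TP_j-P_jT\|\le2(2^j-1)\delta .
$$

At each step we choose $S_j\in\mathcal S_\delta$ to maximize $\|\psi_jT\|_F$. The frame bound gives $\sum_j\|\psi_jT\|_F^2\le1$. So for every $J\ge1$ there is a scale $j<J$ with
$$
\|\psi_jT\|_F^2=\|P_jT\|_F^2-\|P_{j+1}T\|_F^2\le1/J. \tag{3}
$$
Put $P=P_j$, and let $\bar G$ be the graph with $T_{\bar G}=PTP$. At this scale, no further admissible diffusion removes much energy from $PT$.

Diffusion pooling now has three steps. We cluster the smoothed graph $\bar G$. We send each node of a neighboring graph $G'$ to a random node of $\bar G$, first through its correspondence $S$ and then through $P$. Finally, we give it the label of the node where it lands.

To analyze this we allow random labels. A *soft pooling* of $G'$ onto $H$ is a random pair $(Y,\Lambda)$, with $Y$ a uniform node and $\Lambda\sim\alpha$. Writing $Qf(y)=\mathbb E[f(\Lambda)\mid Y=y]$, its defect is the operator
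$$
Df=(T_{G'}Qf)(Y)-(T_Hf)(\Lambda)
$$
from $L^2(\alpha)$ to square integrable random variables. For $\Lambda=\pi(Y)$ this is the defect of Section 3.2.

## 5 Stability of Graph Diffusion Pooling

### 5.1 Transfer, Compression and Rounding

The first lemma says that a good clustering of $\bar G$ is inherited by every graph near $G$.

**Lemma 5.1.** *Let $\bar D$ be the defect of a soft pooling of $\bar G$ onto a coarse graph $H$ with $k$ nodes. Every $G'$ with $\mathrm d(G,G')\le\delta$ has a soft pooling onto $H$ whose defect satisfies*
$$
\|D\|\le\|\bar D\|+\frac2{\sqrt J}+2^{J+1}\delta,\qquad
\|D\|_F\le\|\bar D\|_F+\frac2{\sqrt J}+2^{J+1}\sqrt k\,\delta .
$$

The next two lemmas provide the clustering and remove the randomness.

**Lemma 5.2.** *For every $J\ge1$, every graph has (a) a soft pooling with at most $2^{4J}$ classes and $\|D\|\le2/\sqrt J$, and (b) a pooling with at most $\mathrm{tow}(6J)$ classes and $\|D\|_F\le2/\sqrt J$.*

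**Lemma 5.3.** *Let $H$ have $k\le n$ nodes. There is a coarse graph $\hat H$ with at most $k$ nodes, depending only on $H$ and $n$, with the following property. If a graph on $n$ nodes has a soft pooling onto $H$ with defect $D$, then it has a pooling onto $\hat H$ with $\|\hat D\|\le\|D\|+5(k/n)^{1/4}$. The same holds for $\|\cdot\|_F$.*

### 5.2 One Coarse Graph for a Whole Neighborhood

Combining the three lemmas gives our main upper bound.

**Theorem 5.4.** *Let $J\ge1$ be an integer and let $G$ be a graph on $n$ nodes.*

*(a) If $n\ge2^{8J}$, there is a coarse graph $H$ with at most $2^{4J}$ nodes such that, for every $G'$,*
$$
\mathrm d(G,G')\le4^{-J}\quad\Longrightarrow\quad \mathrm e(G',H)\le8/\sqrt J .
$$

*(b) If $n\ge\mathrm{tow}(7J)$, there is a coarse graph $H$ with at most $\mathrm{tow}(6J)$ nodes such that, for every $G'$,*
$$
\mathrm d(G,G')\le1/\mathrm{tow}(7J)\quad\Longrightarrow\quad \mathrm e_1(G',H)\le8/\sqrt J .
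$$

Together with (1), this answers Böker's question for both errors. It gives more than a partition for each pair, since $H$ is chosen before $G'$ and serves the whole ball around $G$. No spectral gap is assumed.

If $G$ and $G'$ are within $\delta$ in operator norm after a permutation, which is the type of perturbation in Gama et al. (2019), then singletons already give spectral error $\delta$. The exponential loss in (a) therefore comes from relaxing permutations to doubly stochastic matrices.

### 5.3 From Diffusion Pooling to GNNs

Consider networks $h^{(\ell+1)}=\rho_\ell(h^{(\ell)},T_Gh^{(\ell)})$, with $\rho_\ell$ applied at each node. We call a network *non-expansive* if its features lie in unit balls of finite-dimensional normed spaces and, for some $\theta_\ell\in[0,1]$,
$$
|\rho_\ell(u,v)-\rho_\ell(u',v')|\le(1-\theta_\ell)|u-u'|+\theta_\ell|v-v'| .
$$
It is *Euclidean* if all these norms are. The width is arbitrary. The same network runs on $H$ with $T_H$ in place of $T_G$.

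**Corollary 5.5.** *In Theorem 5.4(a), each such $G'$ has a pooling onto $H$ for which every Euclidean non-expansive network with input $h_{G'}^{(0)}=\Pi h_H^{(0)}$ satisfies*
$$
\|h_{G'}^{(L)}-\Pi h_H^{(L)}\|_2\le8L/\sqrt J .
$$
*In Theorem 5.4(b), the same bound holds in $L^1$ for all non-expansive networks.*

The histogram error is exactly what arbitrary norms require: aggregating one-hot class labels in $\ell_1$ produces an error of $\|D\|_1$ in a single layer.

## 6 Extremal Examples

In this section we show that both parts of Theorem 5.4 are optimal, in the radius and in the number of classes. Below, $c>0$ is an absolute constant and $m$ is any sufficiently large integer.

**Theorem 6.1.** *There are arbitrarily large simple graphs $G,G'$ on the same nodes such that:*

1. *$\mathrm d(G,G')\le2^{-m/2}$.*
2. *Every Euclidean non-expansive network with constant input satisfies $\|h_G^{(L)}-h_{G'}^{(L)}\|_2\le L^22^{-m/2}$.*
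3. *No $H$ has both $\mathrm e(G,H)\le c/\sqrt m$ and $\mathrm e(G',H)\le c/\sqrt m$.*
4. *If $\mathrm e(G,H)\le c/\sqrt m$, then $H$ has at least $\frac12\exp(m/8)$ nodes.*

*Items 3 and 4 remain true if $\|D\|$ is replaced by the smaller norm $\|D\|_{\infty\to1}$.*

The example is a scattering cascade. Nodes carry signs $w_1,\dots,w_m$, and each is obtained from the previous one by aggregation followed by a modulus. A soft correspondence can add noise to $w_t$ at a rate proportional to $2^t$. This is negligible at the start of the cascade and erases its end, where the two graphs differ. An accurate partition must resolve every $w_t$.

**Theorem 6.2.** *There are arbitrarily large simple graphs $G,G'$ with $\mathrm d(G,G')\le1/\mathrm{tow}(m)$ such that no $H$ has both $\mathrm e_1(G,H)\le c/\sqrt m$ and $\mathrm e_1(G',H)\le c/\sqrt m$. Moreover, if $\mathrm e_1(G,H)\le c/\sqrt m$, then $H$ has at least $\mathrm{tow}(m)$ nodes.*

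Taking $J$ and $m$ of order $\log(1/\delta)$, or of order $\log^*(1/\delta)$, in Theorems 5.4, 6.1 and 6.2 solves the problem of Section 3.3.

**Corollary 6.3.** *As $\delta\to0$,*
$$
\omega(\delta)=\Theta\!\left(\frac1{\sqrt{\log(1/\delta)}}\right),\qquad
\omega_1(\delta)=\Theta\!\left(\frac1{\sqrt{\log^*(1/\delta)}}\right).
$$

## 7 Conclusions

We determined how closeness in tree distance translates into a shared coarse graph. A diffusion wavelet cascade on soft correspondences produces one coarse graph for an entire neighborhood, at the optimal rate for both errors. The examples also show a limit of hard pooling: two graphs can be exponentially close for all Euclidean non-expansive GNNs of polynomial depth, while every common pooling has inverse polynomial error.

Two questions remain. Our normalization is that of dense graphs, and (3) relies on $\|T_G\|_F\le1$, which fails for degree-normalized aggregation on sparse graphs. Also, graphs below the size thresholds of Theorem 5.4 are partitioned only after a blow-up, and we do not know the optimal rate when their nodes may not be split.

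## A Proof of Proposition 4.1

Symmetry and double stochasticity follow by induction, and doubly stochastic matrices are contractions. We have $P_{j+1}=MP_j$ with the contraction $M=P_jS_j^*S_j$. Hence $P_{j+1}^2=P_jM^*MP_j\preceq P_j^2$, so $\psi_j$ is well defined. The terms $\|\psi_jf\|_2^2=\|P_jf\|_2^2-\|P_{j+1}f\|_2^2$ telescope, which gives the frame bound.

Write $[A,B]=AB-BA$. For $S\in\mathcal S_\delta$, both $TS^*S$ and $S^*ST$ are within $\delta$ of $S^*T_{G'}S$. Thus $\|[T,S^*S]\|\le2\delta$, and $\|[T,P_{j+1}]\|\le2\|[T,P_j]\|+2\delta$. Since $[T,P_0]=0$, the second bound follows. ∎

## B Proof of Lemma 5.1

Take a doubly stochastic $S$ with $\|T_{G'}S-ST\|\le\delta$. By the choice of $S_j$,
$$
\|SPT\|_F\ge\|PS^*SPT\|_F\ge\|P_{j+1}T\|_F .
$$
Since $I\in\mathcal S_\delta$, also $\|P^2T\|_F\ge\|P_{j+1}T\|_F$. So (3) gives
$$
\|PT\|_F^2-\|SPT\|_F^2\le1/J,\qquad\|PT\|_F^2-\|P^2T\|_F^2\le1/J. \tag{4}
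$$

Form a Markov chain $Y\to X\to Z\to\Lambda$. Here $Y$ is uniform, $X\sim S(Y,\cdot)$, $Z\sim P(X,\cdot)$, and $(Z,\Lambda)$ is the given soft pooling of $\bar G$, whose operator we call $Q$. All three nodes are uniform, and $\mathbb E[f(\Lambda)\mid Y]=SPQf(Y)$. With $g=Qf$, the defect of $(Y,\Lambda)$ is the sum of the five consecutive differences in the list
$$
T_{G'}SPg(Y),\quad SPTg(Y),\quad PTg(X),\quad P^2Tg(Z),\quad PTPg(Z),\quad T_Hf(\Lambda).
$$

The last difference is $\bar Df$.

The first and fourth have operator norms summing to at most $\delta+2\|[T,P]\|\le2^{J+1}\delta$. Their domain has dimension $k$, so their Hilbert–Schmidt norms are larger by a factor of at most $\sqrt k$.

For the second and third, note that $Su(Y)=\mathbb E[u(X)\mid Y]$ and $Pu(Z)=\mathbb E[u(X)\mid Z]$ for every $u$. Therefore
$$
\mathbb E|u(X)-Su(Y)|^2=\|u\|_2^2-\|Su\|_2^2,\qquad \mathbb E|u(X)-Pu(Z)|^2=\|u\|_2^2-\|Pu\|_2^2 .
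$$
Take $u=PTg$ and sum over an orthonormal basis of $g$. By (4), each of these two differences has Hilbert–Schmidt norm at most $J^{-1/2}$ as an operator in $g$. The same holds in $f$, because $Q$ is a contraction. The triangle inequality gives both claims. ∎

## C Proof of Lemma 5.2

Let $T$ be the operator of the graph and let $\eta=J^{-1/2}$. Given a random label $\Lambda$ of a uniform node $Z$, let $\alpha$ be its law, with null labels discarded. Let $\beta_{ij}$ be the mean weight between independent nodes conditioned to have labels $i$ and $j$. Then $T_H=Q^*TQ$, and with $g=Qf$,
$$
Df=Tg(Z)-\mathbb E[Tg(Z)\mid\Lambda]. \tag{5}
$$

(a) Let $(\lambda_i,\varphi_i)_{i\le r}$ be the orthonormal eigenpairs of $T$ with $|\lambda_i|>\eta$. Then $r\le J$. By Bessel's inequality applied to a row of $W$, the vector $u(z)=(\lambda_i\varphi_i(z))_i$ has Euclidean norm at most $1$.

Let $\Lambda\in\mathbb Z^r$ be obtained by rounding each coordinate of $u(Z)/\eta$ to an adjacent integer, independently and without bias. Then $\sum_i|\Lambda_i|\le\sqrt r/\eta+r\le2J$. So there are at most $2^r\binom{2J+r}r\le2^{4J}$ labels.

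For $\|g\|_2\le1$, put $c_i=\langle g,\varphi_i\rangle$. In $L^2$, the variable $Tg(Z)$ is within $\eta$ of $\sum_ic_iu_i(Z)$. The latter is within $\eta/2$ of $\eta\sum_ic_i\Lambda_i$, which is a function of $\Lambda$. By (5), $\|D\|\le3\eta/2$.

(b) Start from the trivial partition. Given a partition with $k_t$ classes, refine it according to the vector $(\lfloor d(z,j)/\eta\rfloor)_{j\le k_t}$. Then $k_{t+1}\le k_t(1+\sqrt J)^{k_t}\le2^{2Jk_t}$, and induction gives $k_t\le\mathrm{tow}(4J+2t)$.

Let $E_t$ average over the classes at step $t$. By construction, $\|(I-E_{t+1})TE_t\|_F\le\eta$. The projections $E_{t+1}-E_t$ are mutually orthogonal, so $\|(E_{t+1}-E_t)T\|_F\le\eta$ for some $t<J$. For this partition, $\|D\|_F=\|(I-E_t)TE_t\|_F\le2\eta$. ∎

## D Proof of Lemma 5.3

Fix a probability vector $\hat\alpha$ with $n\hat\alpha_j\in\mathbb Z$ and $|\hat\alpha_j-\alpha_j|\le1/n$. Let $\hat H=(\hat\alpha,\beta)$, with empty classes removed. Put $\theta=\sqrt{k/n}$ and $q(y,j)=\Pr(\Lambda=j\mid Y=y)$.

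Draw labels $\pi(y)\sim q(y,\cdot)$ independently. For every $w\in[0,1]^n$, a variance bound gives
$$
\mathbb E\sum_j\Big|\frac1n\sum_yw_y\big(1_{\pi(y)=j}-q(y,j)\big)\Big|\le\sum_j\sqrt{\alpha_j/n}\le\theta. \tag{6}
$$
Taking $w=\mathbf 1$, we see that the class masses can be made equal to $\hat\alpha$ by relabeling an expected fraction at most $(\theta+k/n)/2\le\theta$ of the nodes. Do so. Then (6) holds with $3\theta$ in place of $\theta$.

Let $d(x,j)=(n\alpha_j)^{-1}\sum_yW(x,y)q(y,j)\in[0,1]$. Let $\hat d(x,j)$ be the average weight from $x$ to class $j$ of $\pi$, or $0$ if that class is empty. Define vectors in the unit ball of $\mathbb R^k$ by
$$
v_{x,i}=\big(\sqrt{\alpha_j}\,(d(x,j)-\beta_{ij})\big)_j,\qquad
\hat v_x=\big(\sqrt{\hat\alpha_j}\,(\hat d(x,j)-\beta_{\pi(x)j})\big)_j .
$$
In orthonormal coordinates, $D^*D$ is $M=\frac1n\sum_{x,i}q(x,i)v_{x,i}v_{x,i}^{\mathsf T}$, and $\hat D$ has rows $\hat v_x/\sqrt n$.

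Let $D'$ be the matrix with rows $v_{x,\pi(x)}/\sqrt n$, and let $M'=D'^{\mathsf T}D'$. Both $\|M'-M\|_F$ and $|\mathrm{tr}\,M'-\mathrm{tr}\,M|$ have mean at most $3\theta$: independent sampling contributes at most $n^{-1/2}$, and relabeling at most $2\theta$. Hence $\mathbb E\|D'\|\le\|D\|+\sqrt{3\theta}$, and likewise for $\|\cdot\|_F$.

Finally,
$$
|\hat v_x-v_{x,\pi(x)}|^2\le2\sum_j|\hat\alpha_j\hat d(x,j)-\alpha_jd(x,j)|+4\sum_j|\hat\alpha_j-\alpha_j| .
$$
By (6) with $w=W(x,\cdot)$, the right side has mean at most $10\theta$. So $\mathbb E\|\hat D-D'\|_F\le\sqrt{10\theta}$. Since $\sqrt3+\sqrt{10}<5$, for either norm some outcome satisfies the claim. ∎

## E Proof of Theorem 5.4

Construct $\bar G$ with $\delta=4^{-J}$ in (a) and $\delta=1/\mathrm{tow}(7J)$ in (b). Apply Lemma 5.2 to $\bar G$, followed by Lemmas 5.1 and 5.3. The resulting coarse graph does not depend on $G'$.

In (a), the spectral error is at most
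$$
\frac4{\sqrt J}+2^{J+1}4^{-J}+5\,(2^{4J}/2^{8J})^{1/4}=\frac4{\sqrt J}+7\cdot2^{-J}\le\frac8{\sqrt J}.
$$

In (b), let $\kappa=\mathrm{tow}(6J)$, so that $\mathrm{tow}(7J)\ge2^\kappa\ge2^{8J}\kappa$. Since $\|D\|_1\le\|D\|_F$, the histogram error is at most
$$
\frac4{\sqrt J}+2^{J+1}\sqrt\kappa\,\delta+5(\kappa/n)^{1/4}\le\frac4{\sqrt J}+7\cdot2^{-J}\le\frac8{\sqrt J}.\qquad∎
$$

## F Proof of Corollary 5.5

Nodewise maps commute with $\Pi$, and
$$
T_{G'}h_{G'}-\Pi T_Hh_H=T_{G'}(h_{G'}-\Pi h_H)+Dh_H .
$$
The operator $T_{G'}$ contracts vector-valued $L^1$ and $L^2$. If $h_H$ takes values in a unit ball, then $\|Dh_H\|_1\le\|D\|_1$. If the norm is Euclidean, summing over coordinates gives $\|Dh_H\|_2\le\|D\|$. Each layer therefore adds at most $\|D\|_1$ to the $L^1$ error, or $\|D\|$ to the $L^2$ error. Theorem 5.4 completes the proof. ∎

## G Proof of Theorem 6.1

We write $(f\otimes g)(x,y)=f(x)g(y)$. Here and in Appendix H, we first construct weighted graphs. We then blow them up to $n$ nodes and sample simple graphs with independent edges. The sampling error $\Delta$ satisfies $\mathbb E\,\mathrm{tr}\,\Delta^4=O(1/n)$, since closed walks on four distinct nodes have mean zero. So, for fixed $m$, we may assume that $\|\Delta\|$ is as small as we wish. Poolings are always taken on the $n$ nodes.

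**Construction.** The nodes are the points of $\{\pm1\}^{2m}$, with coordinates $a_t,a_t'$ for $1\le t\le m$. Put
$$
u_t=a_t+a_t',\qquad w_0=\mathbf 1,\qquad w_t=a_ta_t'=|u_t|-1 .
$$
To keep the weights bounded we use the classical device of a complex Riesz product:
$$
K(x,y)=\mathrm{Im}\prod_{t=1}^m\Big(1+\frac{i\,a_t(x)w_{t-1}(y)}{\sqrt m}\Big)
=\sum_{|B|\text{ odd}}\pm\, m^{-|B|/2}a_B(x)\,\tilde w_B(y), \tag{7}
$$
where $a_B=\prod_{t\in B}a_t$ and $\tilde w_B=\prod_{t\in B}w_{t-1}$. We have $|K|\le(1+1/m)^{m/2}<1.7$. An odd set $B$ is determined by $B\setminus\{1\}$, so both families in (7) are orthonormal. Thus (7) is a singular value decomposition.

Define $K'$ in the same way with $a_t'$ in place of $a_t$. With $b=1/(20\sqrt m)$, let
$$
W'=\tfrac12+\tfrac1{20}(K+K^*+K'+K'^*),\qquad W=W'+3b\,w_m\otimes w_m .
$$
Both take values in $[0,1]$. Sample $G$ from $W$ and $G'$ from $W'$. Separating the terms with $|B|=1$ gives
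$$
T_G=\tfrac12\mathbf 1\otimes\mathbf 1+b(A+N),\qquad T_{G'}=\tfrac12\mathbf 1\otimes\mathbf 1+b(A'+N'), \tag{8}
$$
where $\|N\|,\|N'\|\le5/m$ and
$$
A'=\sum_{t=1}^m(u_t\otimes w_{t-1}+w_{t-1}\otimes u_t),\qquad A=A'+3\,w_m\otimes w_m .
$$
By orthogonality, $\|A'\|=\sqrt2$ and $\|A\|=3$. Also $Aw_{t-1}=u_t$, $Aa_t=w_{t-1}$ and $Aw_m=3w_m$.

**Item 1.** Let $\lambda=1-m2^{-m}$. Let $S$ flip the coordinates independently, with correlation $\lambda^{2^{t-1}}$ for both $a_t$ and $a_t'$. Characters are eigenfunctions of $S$.

For $t\ge2$, the characters $a_t$ and $w_{t-1}$ have the same eigenvalue. So the eigenvalues of $a_B$ and $\tilde w_B$ differ by at most $1-\lambda$. By (7), $\|[W',S]\|\le4b(1-\lambda)$. The eigenvalue of $w_m$ is $\lambda^{2^m}\le\exp(-m)$. Therefore
$$
\|W'S-SW\|\le7bm2^{-m}\le\tfrac12\,2^{-m/2},
$$
which leaves room for the sampling error.

**Item 2.** Let $R=(I-S)^{1/2}$. Then $\|Rh\|_2^2=\frac12\mathbb E|h(x)-h(x')|^2$, where $x'\sim S(x,\cdot)$. The previous comparison of eigenvalues gives $\|[W',R]\|\le4b\sqrt{1-\lambda}=2^{-m/2}/5$.

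Let $h^{(\ell)}$ be the features on $W'$. We have $Rh^{(0)}=0$, and non-expansiveness gives $\|Rh^{(\ell+1)}\|_2\le\|Rh^{(\ell)}\|_2+2^{-m/2}/5$. The eigenvalue of $R$ on $w_m$ exceeds $1/2$, so $\|(W-W')h^{(\ell)}\|_2\le\ell\,2^{-m/2}$.

Summing over layers, the features on $W$ and $W'$ differ by at most $\binom L2 2^{-m/2}$. Sampling adds at most $L2^{-m/2}$.

**Accurate partitions resolve the cascade.** Suppose that a pooling of $G$ has $\|D\|_{\infty\to1}\le\varepsilon=c/\sqrt m$. Let $E=\Pi\Pi^*$ be the operator that averages over its classes. Then $[T_G,E]=D\Pi^*-\Pi D^*$, and $E$ commutes with $\mathbf 1\otimes\mathbf 1$. By (8),
$$
\|[A,E]\|_{\infty\to1}\le\kappa:=2\varepsilon/b+10/m .
$$
Choose $c$ small and $m$ large, so that $\kappa\le10^{-9}$.

Put $r_t=\|(I-E)w_t\|_2\le1$. Since $w_t=\pm1$, we have $|w_t-Ew_t|=1-w_tEw_t$. Taking means,
$$
\|(I-E)w_t\|_1=r_t^2. \tag{9}
$$

We first propagate the error. From $Aw_{t-1}=u_t$ we get $\|(I-E)u_t\|_1\le3r_{t-1}+\kappa$. The function $|Eu_t|-1$ is constant on classes and lies within this $L^1$ distance of $w_t$. By (9),
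$$
r_t^2\le6r_{t-1}+2\kappa. \tag{10}
$$

We next correct the error, by a rigidity argument in the spirit of Friedgut et al. (2002). Write $w_t=Af$ with $\|f\|_\infty\le1$, and put $v=(I-E)w_t$ and $p=A(I-E)f$. Then $\|v-p\|_1\le\kappa$, and $p$ is a polynomial of degree at most two in independent signs. Bonami's (1970) inequality states that such polynomials satisfy $\|p\|_4\le3\|p\|_2$. By Hölder's inequality and (9), $\|p\|_2\le9\|p\|_1\le9(r_t^2+\kappa)$. Since $|v|\le2$,
$$
r_t^2=\langle v,v\rangle\le r_t\|p\|_2+2\kappa\le9r_t^3+11\kappa .
$$
Thus $r_t\le1/18$ implies $r_t^2\le22\kappa$.

Now $r_0=0$. If $r_{t-1}^2\le22\kappa$, then (10) gives $r_t^2<10^{-3}<18^{-2}$. By induction, $r_t^2\le22\kappa$ for all $t\le m$.

**Item 3.** Suppose that $G'$ also pools onto $H$ with $\|D'\|_{\infty\to1}\le\varepsilon$. Let $g=\Pi^*w_m$, so that $|g|\le1$ and $\Pi g=Ew_m$. Then
$$
\langle\Pi g,A\Pi g\rangle\ge3-6r_m\ge2.9,\qquad\langle\Pi'g,A'\Pi'g\rangle\le\sqrt2 .
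$$
Both $\langle\Pi g,T_G\Pi g\rangle$ and $\langle\Pi'g,T_{G'}\Pi'g\rangle$ are within $\varepsilon$ of $\langle g,T_Hg\rangle$. The constant term of (8) contributes equally to the two. Hence $2.9-\sqrt2\le\kappa$, a contradiction.

**Item 4.** By (9), the sign of $Ew_t$ differs from $w_t$ with probability at most $22\kappa$. So for at least half of the nodes, the uniform sign vector $(w_1,\dots,w_m)$ is within Hamming distance $m/4$ of a center determined by the node's class. By Hoeffding's inequality, each such ball has probability at most $\exp(-m/8)$. Hence $k\exp(-m/8)\ge1/2$. ∎

## H Proof of Theorem 6.2

Let $\theta=10^{-4}$. For kernels we write $\langle K,K'\rangle=\mathbb E\,K(x,y)K'(x,y)$. We use the inequalities $|\langle K,K'\rangle|\le\|K\|\,\|K'\|_*$ and $\|K\|_*\le\sqrt{\mathrm{rank}\,K}\,\|K\|_F$.

**Construction.** Let $N_0=2^{30}$ and $N_t=2^{N_{t-1}/8}$. Induction gives $N_t\ge\mathrm{tow}(t+2)^2$. Let $Z_0=\{1,\dots,N_0\}$ and $Z_t=\mathbb F_2^{N_{t-1}/8}$, so that $|Z_t|=N_t$. The nodes are the tuples $(z_0,\dots,z_m)\in Z_0\times\dots\times Z_m$.

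For each $t\ge1$, choose characters $(\chi_a)_{a\in Z_{t-1}}$ of $Z_t$ with two properties:

- Any four of them are independent uniform signs.
- Any two distinct points of $Z_t$ are separated by at least a quarter of them.

With $N=N_{t-1}$, a random choice fails with probability at most $N^42^{-N/8}+2^{N/8}\exp(-N/8)<1$, so such characters exist. Define
$$
B_t(x,y)=\chi_{z_{t-1}(y)}(z_t(x)),\qquad\text{that is,}\qquad B_t=N^{-1/2}\sum_a\chi_a\otimes f_a,
$$
where $f_a=\sqrt N\,1_{z_{t-1}=a}$. The functions $\chi_a$ and $f_a$ together form an orthonormal family. So $\|B_t\|=N^{-1/2}$ and $\|B_t\|_*=N^{1/2}$.

We add these layers as a stopped random walk. With products taken entrywise, let
$$
K_0=0,\qquad K_t=K_{t-1}+B_t\cdot1_{|K_{t-1}|\le100\sqrt m}.
$$
Given the coordinates of $x$ and $y$ below level $t$, the sign $B_t(x,y)$ is unbiased. Hence $\|K_t\|_F^2\le t$. By Chebyshev's inequality, each indicator vanishes with probability at most $\theta$.

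We have two further bounds:
$$
\|K_t-K_{t-1}\|\le N_{t-1}^{-1/2},\qquad\|K_t\|_*\le N_{t-1}^{3/2}. \tag{11}
$$
For the first, fix the coordinates of $x$ below level $t$. The increment is then $B_t$ composed with multiplication by an indicator function of $y$. For the second, $K_t$ depends on $y$ only through $z_0,\dots,z_{t-1}$. So its rank is at most $N_0\cdots N_{t-1}\le N_{t-1}^2$, while $t\le N_{t-1}$.

With $b=1/(800\sqrt m)$, let
$$
W_t(x,y)=\tfrac12+b\,\big(z_0(x)+z_0(y)+K_t(x,y)+K_t(y,x)\big).
$$
For large $m$ this lies in $[0,1]$. Sample $G$ from $W_m$ and $G'$ from $W_{m-1}$, with sampling errors at most $\theta bN_m^{-1/2}$ in operator norm. Taking $S=I$ and using (11) gives $\mathrm d(G,G')\le N_{m-1}^{-1/2}\le1/\mathrm{tow}(m)$.

**Accurate partitions resolve every level.** Suppose that a pooling of $G$ has $\|D\|_1\le\theta b$, and let $E=\Pi\Pi^*$. Since $(I-E)T_GE=(I-E)D\Pi^*$,
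$$
\|(I-E)T_GE\|_1\le2\theta b. \tag{12}
$$
Let $x$ be a uniform node and $x'$ a uniform node of its class. Let $(y,y')$ be an independent copy of this pair. Put $p_t=\Pr(z_t(x)\ne z_t(x'))$. We prove by induction that $p_t\le0.01$.

For $t=0$, apply (12) to the constant function. By (11), $2\|K_m\|\le\theta$. Including the sampling error, we obtain $\|(I-E)z_0\|_1\le4\theta$. Since $z_0$ is integer valued, $p_0\le8\theta$.

For $t\ge1$, put $N=N_{t-1}$ and test against the kernel $\Phi=(I-E)B_tE$. It satisfies $|\Phi|\le2$, $\|\Phi\|\le N^{-1/2}$ and $\|\Phi\|_*\le N^{1/2}$. By (12) and the sampling bound, $|\langle W_m,\Phi\rangle|\le3\theta b$. We split $\langle W_m,\Phi\rangle/b$ into six contributions.

1. *Level zero.* The constant and $z_0(y)$ contribute nothing. The term $z_0(x)$ contributes at most $\|(I-E)z_0\|_1\le4\theta$ in absolute value.

2. *Lower levels.* These are absent if $t=1$. Otherwise (11) bounds their contribution by $2N_{t-2}^{3/2}N^{-1/2}\le\theta$.

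3. *Higher levels.* By (11), these contribute at most $2N^{1/2}\sum_{s\ge t}N_s^{-1/2}\le\theta$.

4. *Stopping.* Removing the indicator from level $t$ and from its transpose costs at most $4\theta$.

5. *The transpose $B_t^*$.* Put $M_{aa'}=\langle Ef_a,\chi_{a'}\rangle$. Since $f_a\perp\chi_{a'}$,
$$
-\langle B_t^*,\Phi\rangle=\langle B_t^*,EB_tE\rangle=\frac1N\sum_{a,a'}M_{aa'}M_{a'a}.
$$
Four-wise independence gives $\|\sum_a\xi_a\chi_a\|_4\le3^{1/4}|\xi|$. By Hölder's inequality, $\sum_{a'}M_{aa'}^2\le\sqrt3\,\|f_a\|_{4/3}^2=\sqrt{3/N}$. Therefore
$$
|\langle B_t^*,\Phi\rangle|=|\langle B_t^*,EB_tE\rangle|\le\sqrt{3/N}\le\theta. \tag{13}
$$

6. *The main term $B_t$.* Let
$$
\Gamma(a,a')=\langle\chi_a,(I-E)\chi_{a'}\rangle=\tfrac12\,\mathbb E\,(\chi_a(x)-\chi_a(x'))(\chi_{a'}(x)-\chi_{a'}(x')).
$$
Then $|\Gamma|\le2p_t$. By the separation property, the mean of $\Gamma(a,a)$ over $a$ is at least $p_t/2$. Hence
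$$
\langle B_t,\Phi\rangle=\mathbb E\,\Gamma\big(z_{t-1}(y),z_{t-1}(y')\big)\ge p_t/2-4p_tp_{t-1}.
$$

Together these give $p_t(\frac12-4p_{t-1})\le14\theta$. So $p_{t-1}\le0.01$ implies $p_t\le0.01$, and the induction is complete.

**Number of classes.** Each value of $z_m$ has probability $1/N_m$. Thus
$$
0.99\le1-p_m\le\sum_i\alpha_i\max_z\Pr(z_m=z\mid\pi=i)\le k/N_m,
$$
and $k\ge\mathrm{tow}(m)$.

**No common coarse graph.** Suppose that $G'$ also pools onto $H$ with $\|D'\|_1\le\theta b$. Let $\phi=\Pi^*B_m\Pi$. This kernel is bounded by $1$, with $\|\phi\|\le N_{m-1}^{-1/2}$ and $\|\phi\|_*\le N_{m-1}^{1/2}$.

Both $\langle T_G,\Pi\phi\Pi^*\rangle$ and $\langle T_{G'},\Pi'\phi\Pi'^*\rangle$ are within $\theta b$ of $\langle T_H,\phi\rangle$. Including the sampling errors,
$$
|\langle W_m,\Pi\phi\Pi^*\rangle-\langle W_{m-1},\Pi'\phi\Pi'^*\rangle|\le4\theta b. \tag{14}
$$
By (11), $\|W_{m-1}\|_*\le\frac12+2b(N_0+N_{m-2}^{3/2})$. So, for large $m$, the inner product of $W_{m-1}$ with either lift of $\phi$ is at most $\theta b$ in absolute value. Since $\Pi\phi\Pi^*=EB_mE$, (14) yields
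$$
\langle W_m-W_{m-1},EB_mE\rangle\le6\theta b .
$$

On the other hand,
$$
\langle B_m,EB_mE\rangle=\mathbb E\,B_m(x,y)B_m(x',y')\ge1-2p_m-2p_{m-1}\ge0.96 .
$$
By (13) and the stopping bound, $\langle W_m-W_{m-1},EB_mE\rangle\ge(0.96-3\theta)b$. This is a contradiction, so the theorem holds for every $c\le\theta/800$. ∎
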